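# THE ACCURACY ATTAINABLE IN MINIMIZING A DIFFERENTIABLE CONVEX FUNCTION SUBJECT TO BOX CONSTRAINTS AND ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentiable convex function of $n$ parameters is to be minimized over a box with half-widths $p_j$. Each computed function value may be wrong by $\epsilon$, and the $j$th computed partial derivative by $\gamma_j$. These tolerances are known, and the errors are otherwise arbitrary. We prove that, up to logarithmic factors, the best accuracy a randomized algorithm can guarantee with polynomially many evaluations is

$$\sum_{j=1}^n\min(p_j\gamma_j,\ \epsilon).$$

The polynomial is in $n$ and in the ratio of a scaled gradient bound $V$ to the tolerances. The lower bound assumes $V\ge4n^2\epsilon$. Thus inaccurate values and inaccurate gradients can be better together, by a power of $n$, than either is alone. A more general formula covers feasible sets and gradient errors described by finitely many centered ellipsoids. The algorithm evaluates only at feasible points and needs no bound on curvature. Its auxiliary arithmetic is exponential in $n$.

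## Introduction

The problem studied here is the following. We are given a differentiable convex function $f$ on the box $C=\{x : |x_j|\le p_j,\ 1\le j\le n\}$, and a program that returns $f$ and its gradient $g$ with errors. We seek an $x\in C$ whose *excess* $f(x)-\min_Cf$ is as small as the errors permit.

Brayton and Cullum [1] met this problem, without convexity, in circuit design. There $f$ and $g$ are obtained by integrating differential equations. The two truncation errors need not be related, and evaluations dominate the cost. They asked that an algorithm find the minimum to within these errors. In their experiments a variable metric method did so when the two errors had comparable relative size. The underlying question, what accuracy the two errors jointly permit, was left open. We answer it for convex functions, up to logarithmic factors.

Each source of information is well understood by itself. Let $\epsilon$ be the tolerance on $f$ and $\gamma_j$ the tolerance on $g_j$. Gradients alone give an excess of order $\sum p_j\gamma_j$, and linear functions show that they give no better. Values alone give an excess of order $n\epsilon$ in polynomial time, see Belloni, Liang, Narayanan and Rakhlin [2] and Feldman, Guzmán and Vempala [3]. Risteski and Li [4], following Singer and Vondrák [5], showed that the factor $n$ is necessary up to logarithms.

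Analyses that allow several kinds of error typically give bounds in which their effects add. Examples are Devolder, Glineur and Nesterov [6], Xie, Byrd and Nocedal [7], and Loginov et al. [8]. One can always obtain $\min(\sum p_j\gamma_j,\ n\epsilon)$ by discarding one source.

We show that the minimum moves inside the sum, so that each parameter contributes only the smaller of its two errors. This holds however strongly $f$ couples the parameters. Our algorithm is randomized and uses the tolerances. Its number of evaluations is polynomial in $n$ and in the ratio of a gradient bound $V$ to the tolerances. If $V\ge4n^2\epsilon$, no algorithm with a polynomial budget does better by more than a logarithmic factor. As in [1], we count only evaluations.

In Section 2 we give the error model, the general formula, and an example. In Section 3 the algorithm is outlined. Section 4 shows how to choose the metric in which its random steps are taken, and Section 5 bounds its error. Section 6 contains the lower bound. In Section 7 we show that the simple rule fails if the partial derivatives share one tolerance on the sum of their errors.

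Throughout, $|\cdot|$ is the Euclidean norm, $\sigma_j(M)$ is the $j$th largest singular value of $M$, and $a_\pm=\max(\pm a,0)$. Logarithms are natural unless marked. The letter $c$ denotes absolute constants, not always the same.

## 2. Errors in the Function and the Gradient.

Correlated errors and other symmetric feasible sets need no extra work. Let $A_i$ and $B_i$, $1\le i\le m$, be matrices with $n$ columns, and put

$$\|x\|=\max_i|A_ix|,\qquad\|e\|_E=\max_i|B_ie|,$$

$$C=\{x:\|x\|\le1\},\qquad E=\{e:\|e\|_E\le1\}.\tag{1}$$

We assume that $C$ is bounded. The set $E$ may be unbounded, and $E=\mathbb R^n$ means that no gradient is available. For the box we take $A_jx=x_j/p_j$.

A function $f$ is *admissible* if it is convex and continuously differentiable on $C$, and

$$|g(x)\cdot y|\le V\quad\text{for all }x,y\in C.$$

An evaluation at $x\in C$ returns a pair $(\tilde f,\tilde g)$ with

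$$|\tilde f-f(x)|\le\epsilon,\qquad\tilde g-g(x)\in E.\tag{2}$$

The errors may depend on $x$ and on all earlier evaluations. An algorithm knows $C$, $E$, $\epsilon$ and $V$, may use random numbers, and returns a point of $C$.

Define two sets of positive semidefinite matrices,

$$\mathcal U=\{U\succeq0:\operatorname{tr}A_iUA_i^T\le1\text{ for all }i\},\qquad\mathcal W=\{W\succeq0:\operatorname{tr}B_iWB_i^T\le1\text{ for all }i\}.$$

They contain the second moment matrices of all random vectors in $C$ and in $E$, respectively. Such relaxations are used in estimation theory, see Juditsky and Nemirovski [9]. The quantity that governs the problem is

$$\Phi(\epsilon)=\sup_{U\in\mathcal U,\ W\in\mathcal W}\ \sum_{j=1}^n\min\big(\sigma_j(W^{1/2}U^{1/2}),\ \epsilon\big).\tag{3}$$

Clearly $0<\Phi(\epsilon)\le n\epsilon$, and $\Phi(a\epsilon)\le a\Phi(\epsilon)$ for $a\ge1$.

**Theorem 1.** Let $0<\zeta\le\epsilon\le V$ and $R=2nV/\zeta$. There is a randomized algorithm that makes at most $cR^8$ evaluations, all in $C$, and whose expected excess is at most

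$$c\sqrt{\log R}\ \Phi(\epsilon)+\zeta$$

for every admissible $f$ and all errors satisfying (2).

**Theorem 2.** Let $V\ge4n^2\epsilon$. For every randomized algorithm that makes at most $N$ evaluations, there are an admissible $f$ and errors satisfying (2) for which the expected excess is at least

$$\frac{\Phi(\epsilon)}{416\,\log(12(m+N))}.$$

The gradient of this $f$ is Lipschitz on $C$, and the errors are fixed functions of $x$.

With $\zeta=\min(\epsilon,\Phi(\epsilon))$ and $N$ polynomial in $R$, the two bounds differ by a factor of order at most $\log^{3/2}(mR)$. The next lemma gives the formula in the abstract.

**Lemma 1.** If $C$ is the box and every $B_i$ is diagonal, then

$$\Phi(\epsilon)=\sup_{e\in E}\sum_j\min(p_j|e_j|,\epsilon).$$

In particular, the tolerances $|e_j|\le\gamma_j$, with $0<\gamma_j\le\infty$, give $\Phi(\epsilon)=\sum_j\min(p_j\gamma_j,\epsilon)$.

**Proof of Lemma 1.** The choice $U=\operatorname{diag}(p_j^2)$, $W=\operatorname{diag}(e_j^2)$ gives one inequality.

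For the other, take $U\in\mathcal U$ and $W\in\mathcal W$, and put $e_j=W_{jj}^{1/2}$. Since the $B_i$ are diagonal, $e\in E$. Multiplying columns by rows writes $W^{1/2}U^{1/2}$ as a sum of $n$ matrices of rank at most one, the $j$th having norm at most $p_je_j$.

Let $k$ be the number of indices with $p_je_j>\epsilon$. These terms sum to a matrix of rank at most $k$. By Weyl's inequality, $\sum_{j>k}\sigma_j(W^{1/2}U^{1/2})$ is at most the nuclear norm of the sum of the other terms. Hence it is at most the sum of the other $p_je_j$. The first $k$ singular values contribute at most $k\epsilon$ to (3). Q.E.D.

If $f$ has size $F$ and $g_j$ has size $F/p_j$, the crossover $p_j\gamma_j=\epsilon$ occurs when the two errors have the same relative size. This is the regime tested in [1].

**Example 1.** Let $p_j=1$, $\gamma_j=n\epsilon/j^2$ and $V=4n^2\epsilon$. Allow a number of evaluations polynomial in $n$.

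(a) With gradients alone, the expected excess can be $n\epsilon$, because the functions $\pm\gamma_1x_1$ can both be reported to have gradient zero.

(b) With values alone, it can be of order $n\epsilon/\log n$, by Theorem 2 with $E=\mathbb R^n$.

(c) One might minimize over the last $n-k$ parameters by gradients, and over the first $k$ by values. The inner error is then amplified by the outer method. This gives the bound $k(\epsilon+\sum_{j>k}\gamma_j)$, which is at least $n\epsilon/2$ for every $k\ge1$.

(d) By Lemma 1, $\Phi(\epsilon)\le2\sqrt n\,\epsilon$. So Theorem 1 gives an excess of order $\sqrt{n\log n}\,\epsilon$.

## 3. Outline of Algorithm.

The algorithm keeps weights on a finite set of candidate minimizers. From one evaluation it estimates a lower bound for $f$ at every candidate, and it moves weight toward the candidates with low estimates.

Exponential weights, with a sampling distribution built from the current weights, were used for convex bandit problems by Bubeck, Lee and Eldan [10]. Estimating derivatives from values by Gaussian integration by parts is standard, see Nesterov and Spokoiny [11]. The new elements are the identity (7) and the choice of metric in Lemma 2.

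Put $\theta=\zeta/(8V)$ and $L=c_0\sqrt{\log R}$. Here $c_0$ is a large absolute constant, fixed in Section 5. Since $R\ge2$, we may assume $L\ge2$.

**A. Candidates.** Let $Z$ be a maximal subset of $(1-\theta)C$ whose points are at least $\theta$ apart in the norm $\|\cdot\|$. Comparing volumes gives $\log|Z|\le n\log(3/\theta)$. Some $z^*\in Z$ is within $2\theta$ of a minimizer, so

$$f(z^*)\le\min_Cf+\zeta/4.\tag{4}$$

The weights $\mu_z$ are positive and sum to one. Initially they are equal. We evaluate once at $0$ and subtract the returned value from all later values. Thus we may assume $|f(0)|\le\epsilon$.

**B. Choice of Metric.** Let $x=\sum\mu_zz$ and $v_z=z-x$. Choose vectors $b_z,\delta_z,r_z\in\mathbb R^n$ such that

$$|b_z|\le1/L,\qquad\sum\mu_zb_z=0,\qquad v_z=S\delta_z+r_z,\quad\text{where }S=\sum\mu_zv_zb_z^T.\tag{5}$$

The derivative along $S\delta_z$ will be estimated from values, and the derivative along $r_z$ from gradients. The resulting error is measured by

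$$h_z=\epsilon|\delta_z|+\sup_{e\in E}e\cdot r_z.$$

We require

$$\bar h:=\sum\mu_zh_z\le4L\,\Phi(\epsilon).\tag{6}$$

Lemma 2 shows that this is always possible. The conditions are semialgebraic, so the choice can be made measurably in $\mu$.

**C. Evaluation.** Draw a standard normal vector $\xi\in\mathbb R^n$, and put

$$X=x+S\xi,\qquad w_z=1+b_z\cdot\xi.$$

By (5),

$$\sum\mu_zw_z=1,\qquad\sum\mu_zw_zz=X.\tag{7}$$

So $X$ is the mean of the candidates after a random change of weights. If $X\in C$ and $|\xi|\le L\sqrt n$, evaluate at $X$ to obtain $(\tilde f,\tilde g)$. Otherwise skip the evaluation.

**D. Scoring.** For $y\in Z$ and a polynomial $\varphi(\xi)$, define

$$D_y[\varphi]=\tilde f\,(\varphi\xi-\nabla\varphi)\cdot\delta_y+\varphi\,\tilde g\cdot r_y.$$

With $\varphi_{zy}=b_y\cdot b_z-w_z\,(b_y\cdot\xi)$, put

$$\hat\ell_z=D_z[w_z]+\sum_y\mu_yD_y[\varphi_{zy}].\tag{8}$$

If the evaluation was skipped, put $\hat\ell_z=0$. The score of $z$ is

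$$\lambda_z=\begin{cases}\hat\ell_z-2h_z-2\bar h&\text{if }h_z\le V,\\-2V&\text{if }h_z>V.\end{cases}$$

**E. Updating.** Multiply each $\mu_z$ by $\exp(-\alpha\lambda_z)$, normalize, and return to B.

**F. Termination.** After $T$ iterations, return the average of the $T$ points $x$. The values of $\alpha$ and $T$ are given in Section 5.

## 4. Choice of Metric.

Long steps make function values informative, but (5) limits the total length of the steps. We must spend this length on the directions in which gradient errors do the most harm. The next lemma does so for arbitrary weights.

**Lemma 2.** For every finite $Z\subset C$, all positive weights summing to one, and every $L\ge1$, there are vectors satisfying (5) and (6).

**Proof of Lemma 2.** Put $\eta=2L\epsilon$. Let $\mathcal G$ be the compact convex set of positive semidefinite matrices $\Gamma$, indexed by $Z$, with all $\Gamma_{zz}\le1$. Put

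$$\Sigma(\Gamma)=\sum_{z,y}\mu_z\mu_y\Gamma_{zy}\,v_zv_y^T.$$

Let $\nu$ range over the finitely supported distributions of pairs $(z,e)\in Z\times\mathbb R^n$ in which $z$ has distribution $\mu$. Define

$$J(\Gamma,\nu)=\mathbb E_\nu\Big[\tfrac32|e\cdot v_z|^{2/3}-\tfrac12\|e\|_E^2-\tfrac1{2\eta^2}\,e^T\Sigma(\Gamma)e\Big].$$

(a) We first show that, for every $\nu$,

$$\min_{\Gamma\in\mathcal G}J(\Gamma,\nu)\le\sqrt2\,\Phi(\eta).\tag{9}$$

Let $W=\mathbb E\,ee^T$ and $M_{zy}=\mu_z\mu_y\,v_z^TWv_y$. Put

$$\kappa^2=\max_{\Gamma\in\mathcal G}\operatorname{tr}M\Gamma,\qquad\rho^2=\mathbb E\|e\|_E^2+\kappa^2/\eta^2.$$

The left side of (9) equals $\frac32\mathbb E|e\cdot v_z|^{2/3}-\frac12\rho^2$. If $\kappa=0$, then $M=0$, so $e\cdot v_z=0$ almost surely and (9) holds. Assume $\kappa>0$.

By semidefinite programming duality there are $d_z\ge0$ with $\sum d_z=\kappa^2$ and $M\preceq\operatorname{diag}(d_z)$. This is the finite form of Pietsch's factorization. Put

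$$q_z=1+\frac{d_z}{\kappa^2\mu_z},\qquad u_z=\frac{v_z}{\sqrt{q_z}},\qquad U=\sum\mu_zu_zu_z^T.$$

Then $\sum\mu_zq_z=2$. Since $q_z\ge1$, we have

$$U\preceq\sum\mu_zv_zv_z^T\preceq\sum\mu_zzz^T,$$

so $U\in\mathcal U$. Also $W/\rho^2\in\mathcal W$.

Let $Y$ have columns $\sqrt{\mu_z}\,W^{1/2}u_z$. The entries of $Y^TY$ are $M_{zy}/\sqrt{\mu_zq_z\mu_yq_y}$. Since $M\preceq\kappa^2\operatorname{diag}(\mu_zq_z)$, we get $Y^TY\preceq\kappa^2I$. But $YY^T=W^{1/2}UW^{1/2}$. Hence every singular value of $W^{1/2}U^{1/2}$ is at most $\kappa\le\rho\eta$. Applying (3) to $U$ and $W/\rho^2$, we find that their sum is at most $\rho\Phi(\eta)$.

Changing the sign of $e$ on some outcomes does not change $W$, so we may suppose $e\cdot u_z\ge0$. The joint second moment matrix of $e$ and $u_z$ is positive semidefinite. Hence $\mathbb E\,u_ze^T=U^{1/2}KW^{1/2}$ for some $K$ of operator norm at most one. Taking traces,

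$$\mathbb E|e\cdot u_z|\le\sum_j\sigma_j(W^{1/2}U^{1/2})\le\rho\,\Phi(\eta).$$

By Hölder's inequality,

$$\mathbb E|e\cdot v_z|^{2/3}=\mathbb E\big[|e\cdot u_z|^{2/3}q_z^{1/3}\big]\le\big(\sqrt2\,\rho\,\Phi(\eta)\big)^{2/3}.$$

The arithmetic-geometric mean inequality gives $\frac32(\rho a)^{2/3}\le a+\frac12\rho^2$ for $a\ge0$. This proves (9).

(b) The function $J$ is affine in each argument and continuous in $\Gamma$. Both domains are convex, and $\mathcal G$ is compact. Under these conditions the minimum and the supremum may be exchanged, see Fan [12]. So there is one $\Gamma\in\mathcal G$ with $J(\Gamma,\nu)\le\sqrt2\,\Phi(\eta)$ for all $\nu$.

Let $E'=\{e:e^T\Sigma(\Gamma)e\le\eta^2\}$. Choose any $e_z\in E\cap E'$, and put $k_z=|e_z\cdot v_z|$. Let $\nu$ pair $z$ with $(k_z/2^{3/2})^{1/2}e_z$. The bracket defining $J$ is then at least

$$\frac{3k_z}{2\sqrt2}-\frac{k_z}{2\sqrt2}=\frac{k_z}{\sqrt2}.$$

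Therefore

$$\sum_z\mu_z\sup_{e\in E\cap E'}e\cdot v_z\le2\Phi(\eta)\le4L\,\Phi(\epsilon).\tag{10}$$

(c) Write $\Gamma_{zy}=a_z\cdot a_y$ with $|a_z|\le1$, and put $S_0=\sum\mu_zv_za_z^T$. Then $S_0S_0^T=\Sigma(\Gamma)$. Projecting the $a_z$ onto the row space of $S_0$ preserves $S_0$ and the bounds $|a_z|\le1$. So we may take $a_z\in\mathbb R^n$.

Put $b_z=(a_z-\sum\mu_ya_y)/(2L)$. The first two conditions in (5) hold. Since $\sum\mu_zv_z=0$, we have $S=S_0/(2L)$, and so $E'=\{e:|S^Te|\le\epsilon\}$. The support function of $E'$ at $v$ is $\min\{\epsilon|\delta|:S\delta=v\}$.

Both $E$ and $E'$ are closed convex neighborhoods of $0$. Hence the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar [13], Corollary 16.4.1). Thus there is a decomposition $v_z=S\delta_z+r_z$ with $h_z=\sup_{e\in E\cap E'}e\cdot v_z$. Now (10) is (6). Q.E.D.

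## 5. Error Control.

For the analysis, extend $f$ to $\mathbb R^n$ as the maximum of its tangent planes at points of $C$. Outside $C$, let $g$ be the slope of a maximizing plane, chosen measurably. Then $f$ is convex, $g$ is everywhere a subgradient, and $|g\cdot y|\le V\|y\|$.

The function $\xi\mapsto f(x+S\xi)$ is Lipschitz, with gradient $S^Tg(X)$ almost everywhere. Integration by parts gives, for every polynomial $\varphi$ and vector $\delta$,

$$\mathbb E\big[f(X)(\varphi\xi-\nabla\varphi)\cdot\delta\big]=\mathbb E\big[\varphi\,g(X)\cdot S\delta\big].\tag{11}$$

We will also use $\|v_z\|\le2$ and $\|S\delta\|\le2|\delta|/L\le|\delta|$. In Lemmas 3 and 4, expectations are conditional on all earlier iterations.

The quantity estimated in (8) is

$$\ell_z=\mathbb E\big[w_z\big(f(X)+g(X)\cdot(z-X)\big)\big]-\mathbb Ef(X).$$

Apart from a term common to all candidates, it is a weighted average of tangent planes evaluated at $z$. Lemma 3 says that these lower bounds lose nothing on average. This is why no bound on curvature is needed.

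**Lemma 3.** We have $\sum\mu_z\ell_z=0$. If $c_0$ is large enough, then for every $z\in Z$,

$$\ell_z\le f(z)-f(x)+\zeta/8.$$

**Proof of Lemma 3.** The first statement follows from (7).

For the second, let $G=f(z)-f(X)-g(X)\cdot(z-X)$. Then $0\le G\le2V(2+|\xi|)$. Since $\mathbb Ew_z=1$ and $\mathbb Ef(X)\ge f(x)$,

$$\ell_z=f(z)-\mathbb Ef(X)-\mathbb E[w_zG]\le f(z)-f(x)+\mathbb E[(w_z)_-G].$$

Now $(w_z)_-\le|\xi|$ and $\mathbb P(w_z<0)\le e^{-L^2/2}$. By the Cauchy–Schwarz inequality, the last term is at most $cnVe^{-L^2/4}\le c\zeta Re^{-L^2/4}$. This is at most $\zeta/8$ for large $c_0$. Q.E.D.

**Lemma 4.** If $c_0$ is large enough, the scores satisfy

$$|\lambda_z|\le\Lambda:=cVRn^2L^5,\tag{12}$$

$$\mathbb E\lambda_z\le f(z)-f(x)+\zeta/4,\tag{13}$$

$$\sum\mu_z\,\mathbb E\lambda_z\ge-8\bar h-\zeta/8.\tag{14}$$

**Proof of Lemma 4.** Let $\ell_z^o$ be the value that (8) would have with the exact data $(f(X),g(X))$ and no skipping.

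(a) *Exact data.* By (11) and (5), with exact data $\mathbb ED_y[\varphi]=\mathbb E[\varphi\,g(X)\cdot v_y]$. The definitions of $S$ and $\varphi_{zy}$ give

$$w_zv_z+\sum_y\mu_y\varphi_{zy}v_y=w_z(z-X)+Sb_z.$$

By (11) with $\varphi=1$, we have $\mathbb E[g(X)\cdot Sb_z]=\mathbb E[(w_z-1)f(X)]$. Hence $\mathbb E\ell_z^o=\ell_z$.

(b) *The errors.* Whenever an evaluation is made, the errors change $D_y[\varphi]$ by at most

$$\epsilon\,|(\varphi\xi-\nabla\varphi)\cdot\delta_y|+|\varphi|\sup_{e\in E}e\cdot r_y.\tag{15}$$

This bound holds however the errors are chosen.

The operator $\varphi\mapsto\xi_1\varphi-\partial_1\varphi$ takes the normalized Hermite polynomial of degree $k$ in $\xi_1$ to $\sqrt{k+1}$ times the next one. By rotation invariance, if $\varphi$ has degree at most two, the expectation of (15) is at most $(3\mathbb E\varphi^2)^{1/2}h_y$. Since $L\ge2$,

$$\mathbb Ew_z^2\le\tfrac54,\qquad\mathbb E\varphi_{zy}^2=|b_y|^2+|b_y|^2|b_z|^2+(b_y\cdot b_z)^2\le\tfrac38.$$

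So the errors change the expectation of (8) by at most $2h_z+2\bar h$.

(c) *Size of the scores.* We have $|\delta_y|\le h_y/\epsilon$ and $\|r_y\|\le2+|\delta_y|$. Exact and returned function values are at most $3V(1+|\xi|)$ in absolute value. So, for the polynomials in (8) and for either kind of data,

$$|D_y[\varphi]|\le cV(1+h_y/\epsilon)(1+|\xi|)^4.$$

By (6), $\bar h/\epsilon\le4Ln$. If $h_z\le V$, then $h_z/\epsilon\le R$, and therefore

$$|\hat\ell_z|,\ |\ell_z^o|\le cVLR(1+|\xi|)^4.\tag{16}$$

Evaluations are made only when $|\xi|\le L\sqrt n$. This gives (12).

(d) *Skipping.* By (7),

$$\|X\|\le(1-\theta)\Big(1+2\sum\mu_z(w_z)_-\Big).$$

So $X\notin C$ requires $\sum\mu_z(w_z)_->\theta/2$. Since $\mathbb E(w_z)_-\le e^{-L^2/2}$, the probability of skipping is at most

$$(2/\theta+2n)e^{-L^2/2}\le cRe^{-L^2/2}.$$

Suppose $h_z\le V$. By (16) and the Cauchy–Schwarz inequality, the skipped outcomes contribute at most $c\zeta LR^4e^{-L^2/4}$ to $\mathbb E|\ell_z^o|$. We fix $c_0$ so that this is at most $\zeta/8$ and Lemma 3 holds.

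(e) *Conclusion.* If $h_z\le V$, then (a), (b) and (d) give $|\mathbb E\hat\ell_z-\ell_z|\le2h_z+2\bar h+\zeta/8$. Thus

$$\ell_z-4h_z-4\bar h-\zeta/8\ \le\ \mathbb E\lambda_z\ \le\ \ell_z+\zeta/8.\tag{17}$$

Lemma 3 then gives (13).

If $h_z>V$, then $\lambda_z=-2V\le f(z)-f(x)$, so (13) holds again. The left inequality in (17) also holds, because $\ell_z\le2V+\zeta/8$. Averaging that inequality over all $z$, and using $\sum\mu_z\ell_z=0$, gives (14). Q.E.D.

**Proof of Theorem 1.** We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi [14], Theorem 2.2, rescaled). Superscripts denote iterations. If all scores lie in $[-\Lambda,\Lambda]$ and $\alpha=\Lambda^{-1}(2\log|Z|/T)^{1/2}$, then for every sequence of scores,

$$\sum_{t=1}^T\Big(\sum_z\mu_z^t\lambda_z^t-\lambda_{z^*}^t\Big)\le\Lambda\sqrt{2T\log|Z|}.$$

Take expectations, and apply (13), (14) and (6). We obtain

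$$\frac1T\sum_t\mathbb Ef(x^t)-f(z^*)\le32L\,\Phi(\epsilon)+\frac{3\zeta}8+\Lambda\sqrt{\frac{2\log|Z|}T}.$$

We have $\Lambda/\zeta\le cR^3L^5$ and $\log|Z|\le cR\log R$. So the last term is at most $3\zeta/8$ for some $T\le cR^8$. By convexity and (4), the expected excess of the average of the $x^t$ is at most $32L\Phi(\epsilon)+\zeta$. Q.E.D.

## 6. A Lower Bound for All Algorithms.

As in [4] and [5], we hide a low point in a random direction. Here it must also be hidden from gradients whose errors are confined to $E$. For this purpose we round off a maximum with the function

$$\psi(a)=\begin{cases}0,&a\le0,\\a^2/2,&0\le a\le1,\\a-\frac12,&a\ge1.\end{cases}$$

It is convex and nonnegative, $0\le\psi'\le1$, and $\psi'$ has Lipschitz constant one.

**Proof of Theorem 2.** In this proof $L^2=4\log(12(m+N))$.

(a) *Coordinates.* Let $U_0$ maximize the determinant on $\mathcal U$. For $x\in C$ we have $xx^T\in\mathcal U$, so the first order optimality condition gives $x^TU_0^{-1}x\le n$. This is the argument of Kiefer and Wolfowitz [15].

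Take a pair nearly attaining (3), and replace $U$ by $(U+U_0)/2$. No singular value decreases by more than a factor $\sqrt2$. We obtain $U\in\mathcal U$ and $W\in\mathcal W$ such that $x^TU^{-1}x\le2n$ on $C$ and

$$t:=\sum_j\min(\sigma_j,\epsilon)\ge\Phi(\epsilon)/2,\qquad\sigma_j=\sigma_j(W^{1/2}U^{1/2}).$$

Write $U^{1/2}WU^{1/2}=O\operatorname{diag}(\sigma_j^2)O^T$ with $O$ orthogonal, and put

$$D=\operatorname{diag}(\min(\sigma_j,\epsilon)),\qquad P=U^{1/2}O,\qquad Q=U^{-1/2}OD.$$

Then $PP^T=U$, $QQ^T\preceq W$ and $Q^TP=D$. In particular, all $A_iP$ and $B_iQ$ have Frobenius norm at most one. Put $y(x)=Q^Tx/\epsilon$. On $C$ we have $|y(x)|\le\sqrt{2n}$.

(b) *The functions.* For $s\in\{-1,1\}^n$, let

$$x_s=\frac{Ps}L,\qquad y_s=y(x_s)=\frac{Ds}{\epsilon L},\qquad\tau(y)=-\frac{\epsilon\,s\cdot y}{13L}.$$

Let $d_0(y)$ be the distance from $y$ to the Euclidean unit ball. Let $d_s(y)$ be the distance to the convex hull of that ball and $y_s$. With $\omega=n\epsilon$, define

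$$F_0=\omega\,\psi(d_0^2-1),\qquad F_s=\tau+\omega\,\psi(d_s^2-1-\tau/\omega).$$

Put $f_0(x)=F_0(y(x))$ and $f_s(x)=F_s(y(x))$.

These functions are convex, and their gradients are Lipschitz on $C$. The gradient $\nabla F_s$ is a convex combination of $\nabla\tau$ and $\omega\nabla d_s^2$. Its norm on $y(C)$ is therefore at most $2\omega\sqrt{2n}$. Thus $f_s$ is admissible whenever $V\ge4n^2\epsilon$.

Since $-\tau(y_s)=t/(13L^2)\le\omega$, we have

$$F_s\ge\tau\ \text{ everywhere},\qquad F_s(y_s)=-\frac t{13L^2}.\tag{18}$$

(c) *Indistinguishable answers.* Suppose that

$$\|Ps\|\le L,\qquad\|Qs\|_E\le L,\tag{19}$$

and that $y=y(x)$ satisfies

$$|s\cdot y|\le L|y|,\qquad|s\cdot Dy|\le L\epsilon|y|.\tag{20}$$

We claim that $(f_0(x),\nabla f_0(x))$ is then an answer allowed by (2) for $f_s$.

By (20), $y_s\cdot y\le|y|$. So $y$ has the same projection onto the unit ball as onto the convex hull. Hence $d_s^2$ and $d_0^2$ have the same value and gradient at $y$. Also $|\tau(y)|\le\epsilon|y|/13$.

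If $|y|\ge3$, then $d_0^2-1\ge|y|$, and both arguments of $\psi$ exceed one. The terms in $\tau$ cancel, so $F_s$ and $F_0$ have the same value and gradient.

If $|y|<3$, then $|F_s-F_0|\le|\tau|\le3\epsilon/13$. Write $\psi_s'$ and $\psi_0'$ for the two values of $\psi'$. Then

$$\nabla F_s-\nabla F_0=(1-\psi_s')\nabla\tau+\omega(\psi_s'-\psi_0')\nabla d_0^2.$$

The second term has Euclidean norm at most $4|\tau|\le12\epsilon/13$. Gradients in $x$ are obtained by multiplying by $Q/\epsilon$. Using (19) and $\|Qa\|_E\le|a|$, we get

$$\|\nabla f_s(x)-\nabla f_0(x)\|_E\le\tfrac1{13}+\tfrac{12}{13}=1.$$

This proves the claim. We let the evaluation program for $f_s$ return $(f_0,\nabla f_0)$ wherever (2) allows this, and exact data elsewhere.

(d) *A random choice of $s$.* Let $s$ be uniformly distributed, and let $M$ have Frobenius norm at most one. With $\xi$ standard normal,

$$\mathbb Ee^{|Ms|^2/4}=\mathbb Ee^{\xi\cdot Ms/\sqrt2}\le\mathbb Ee^{|M^T\xi|^2/4}=\prod_j\big(1-\tfrac12\sigma_j(M)^2\big)^{-1/2}\le\sqrt2.$$

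Thus $\mathbb P(|Ms|>L)\le\sqrt2\,e^{-L^2/4}$.

Fix the random numbers of the algorithm, and run it on exact data for $f_0$. Its evaluation points and its output $\hat x$ do not depend on $s$. The probability that (19) fails, or that (20) fails at an evaluation point, is at most

$$2(m+N)\sqrt2\,e^{-L^2/4}<\tfrac14.$$

Outside this event, $x_s\in C$ and the run on $f_s$ is identical to the run on $f_0$.

By symmetry, $\tau(y(\hat x))\ge0$ with probability at least $1/2$. By (18), the excess on $f_s$ is therefore at least $t/(13L^2)$ with probability at least $1/4$. Averaging over the random numbers of the algorithm, we find an $s$ whose expected excess is at least

$$\frac t{52L^2}\ge\frac{\Phi(\epsilon)}{104L^2}.$$

Q.E.D.

## 7. A Shared Tolerance.

Suppose that $p_j=1$, that the first $k$ derivatives are unavailable, and that the tolerances of the others sum to $\beta$. Lemma 1 gives $\Phi(\epsilon)\le k\epsilon+\beta$.

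One might expect this accuracy to follow simply from the fact that gradients determine $f$ to within $O(\beta)$, up to a constant, on each slice where the first $k$ parameters are fixed. It does not. The next theorem shows that it matters that each derivative has its own tolerance.

**Theorem 3.** Let $k\ge2$, $n=k+k^2$, $C=[-1,1]^n$, $\epsilon=\beta/k$ and $V=k^3\beta$. Let

$$E=\Big\{e:\sum_{j>k}|e_j|\le\beta\Big\}.$$

Suppose $q=\lceil\log_2(2N+2)\rceil\le k^2/26$. For every randomized algorithm with at most $N$ evaluations, there are an admissible $f$ and errors satisfying (2) for which the expected excess is at least

$$\frac{\beta\sqrt k}{168\,q\sqrt{\log k}}.$$

Here $k\epsilon+\beta=2\beta$. So for polynomial $N$, sharing the tolerance costs a factor of nearly $\sqrt k$. This set $E$ cannot be described by diagonal matrices $B_i$, so Lemma 1 does not apply.

**Proof of Theorem 3.** Put $d=k^2$, $r=3\sqrt{k\log k}$ and $t=\beta k/r$. By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_d\in\{-1,1\}^k$ with $|a_i\cdot a_j|\le r$ for $i\ne j$.

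Let $\tau_j\in E$ have first block $\beta a_j/r$, and second block $\beta$ times the $j$th coordinate vector. Let $u_i\in C$ have first block $a_i$. Its second block has $j$th entry $-a_i\cdot a_j/r$ for $j\ne i$, and $i$th entry zero. Then $\tau_j\cdot u_i$ equals $t$ if $i=j$ and zero otherwise. Define $y(x)\in\mathbb R^d$ by $y_j=\tau_j\cdot x$.

Let $I$ be the set formed by $q$ independent uniform draws from $\{1,\dots,d\}$. Put $\rho(y)=\sum_j(y_j)_-$ and $m_I(y)=\min_{j\in I}(y_j)_+$. With $|y|_1=\sum|y_j|$, define

$$F_I=\rho-m_I+t\,\psi\big((|y|_1-4t+m_I)/t\big).$$

Let $F_0\ge0$ be the same expression with $m_I$ replaced by zero.

The function $\rho-m_I=\max_{j\in I}\big[\sum_{l\ne j}(y_l)_--y_j\big]$ is convex, and so is $\rho+|y|_1-4t$. The map $(a,b)\mapsto a+t\psi((b-a)/t)$ is convex and nondecreasing in both arguments. Hence $F_I$ is convex.

Let $f_I(x)$ be $1/14$ of the average of $F_I$ over the cube $y(x)+[0,t/d]^d$, and define $f_0$ likewise. Then $f_I$ is convex and continuously differentiable. It is admissible, since $(2d+1)(t+\beta)/14\le k^3\beta$.

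Let $x_I$ be the mean of the $u_i$ with $i\in I$. On its cube, $\rho=0$, $|y|_1\le2t$ and $t/q\le m_I\le2t$. So $f_I(x_I)\le-t/(14q)$.

Now fix $x\in C$. If $|y(x)|_1\ge6t$, then $F_I=F_0$ on its cube. Otherwise at least half of the coordinates satisfy $|y_j(x)|\le12t/d$. With probability at least $1-2^{-q}$, the set $I$ contains one of them, and then $m_I\le13t/d$ on the cube. In that case, almost everywhere on the cube,

$$|F_I-F_0|\le\frac{13t}d,\qquad|\nabla F_I-\nabla F_0|_1\le1+\frac{d\,m_I}t\le14.$$

In both cases $(f_0(x),\nabla f_0(x))$ is an answer allowed by (2) for $f_I$, because $t/d\le\epsilon$ and all $\pm\tau_j$ lie in the convex set $E$.

Define the evaluation program as in the proof of Theorem 2. Apply the preceding estimate to the evaluation points and the output of the run on $f_0$. With probability at least $1-(N+1)2^{-q}\ge1/2$, the run on $f_I$ is the same and its excess is at least

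$$\frac t{14}\Big(\frac1q-\frac{13}d\Big)\ge\frac t{28q}.$$

So some $I$ has expected excess at least $t/(56q)$, which is the stated bound. Q.E.D.

## 8. Summary.

For convex functions and tolerances of the form (1), the quantity $\Phi(\epsilon)$ gives the accuracy that randomized algorithms can guarantee with polynomially many evaluations. This holds up to logarithmic factors, provided $V\ge4n^2\epsilon$. On a box with separate tolerances, parameter $j$ contributes $\min(p_j\gamma_j,\epsilon)$. In this formula, refining a partial derivative starts to help only when its scaled error falls below the error in $f$. Refining $f$ helps only through the parameters whose scaled derivative errors are at least $\epsilon$.

The algorithm establishes what is attainable and is not proposed for numerical use. It stores exponentially many weights. Its evaluation count is polynomial in $V/\zeta$, whereas the method of [2], which uses values alone, depends only logarithmically on the accuracy. We do not know whether the accuracy of Theorem 1 can be reached with polynomial arithmetic, or with such a logarithmic dependence. Nonconvex functions and unknown tolerances have not been treated.
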